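# SVM versus Least Squares SVM: A Sharp Comparison for Every Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the test errors of the Support Vector Machine (SVM) and the Least Squares SVM (LS-SVM) without requiring the two classifiers to coincide. Our main result bounds the error of the tuned LS-SVM in terms of the accuracy of any SVM trained on the same sample. The data are Gaussian apart from one informative direction, but nothing is assumed about the dimension, the covariance, or its alignment with the target. The bound holds simultaneously for all convex losses and all regularization parameters. For centered Gaussian features labeled by a hyperplane through the origin, LS-SVM is at most 3.7 percentage points behind once the sample is large. Over all convex losses, the bound is attained at every error level, and 3.7 cannot be replaced by 3.4. For two Gaussian classes with a common covariance, the gap tends to zero.

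## 1 Introduction

SVM is trained by quadratic programming, whereas LS-SVM [17] needs only a linear system. Benchmarks [21, 23] nevertheless find their accuracies to be close. Ye and Xiong [22] asked why. They showed that on linearly independent data the unregularized LS-SVM is the hard margin SVM in the Mahalanobis metric, and also in the Euclidean metric if the nonzero eigenvalues of the sample covariance are equal. Later work [1, 10, 11, 14] sharpened the conditions for exact coincidence. For $n$ isotropic Gaussian samples it takes about $2n\log n$ features [1]. This leaves unexplained the many problems in which the solutions differ and the accuracies still agree.

In this paper, we compare the accuracies directly. We give an explicit function $\Phi$ with the following property. If an SVM finds a direction at angle $\varphi$ from the informative one, then some LS-SVM on the same sample achieves angle $\Phi(\varphi)+o(1)$. Neither $\Phi$ nor the $o(1)$ term depends on the dimension, the covariance, or the loss. We then evaluate $\Phi$ in the two standard Gaussian models of classification, and show that it is optimal in the hyperplane model.

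The closest earlier comparisons take the dimension proportional to $n$. In that limit, Mai and Liao [13] found that the square loss is optimal for two Gaussian classes. For isotropic features, Taheri et al. [18, 19] bounded the accuracy of convex losses through Fisher information, constructed optimal losses following [3], and compared them with least squares; see also [2]. For general covariances, [12] gives fixed point equations for each given loss. Cui et al. [6] extrapolate these to infinite power law spectra and predict different learning rates for the two methods. Dimension-free results exist for ridge regression [5] and as risk upper bounds for general losses [24]. A comparison also needs a dimension-free *lower* bound on the error of SVM, which is the main work here.

Our proof uses Gordon's inequality [9] in the manner of [20]. We treat all losses at once by approximating sorted dual coefficients, and we avoid curvature assumptions by a penalization in the spirit of [8]. The noise level $\sigma(\varphi)^2$ below is the extrinsic variance familiar from [15].

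**Notation** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. All $O(\cdot)$ and $o(\cdot)$ terms refer to $n\to\infty$.

### 1.1 An overview of the classifiers and the data

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\le n$, be the sample. Hard and soft margin SVM and regularized logistic regression all minimize

$$\tfrac12\|w\|^2+\sum_i\ell_{y_i}(w\cdot x_i+b)\tag{1}$$

for convex losses $\ell_{\pm1}$. Since subdifferentials are monotone, the optimality conditions imply

$$w=\sum_i\alpha_ix_i,\qquad \sum_i\alpha_i=0,\qquad(\alpha_i-\alpha_j)(w\cdot x_i-w\cdot x_j)\le0\ \text{ if }y_i=y_j.\tag{2}$$

We call any nonzero $w$ satisfying (2) *monotone*. This covers all class weights and regularization parameters, even those chosen after seeing the test distribution.

The LS-SVM normal $w_C$ minimizes $\sum_i(w\cdot x_i+b-y_i)^2+C\|w\|^2$, where $C>0$. It is monotone. As $C\to\infty$, its direction tends to the difference of the class centroids.

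Fix a pair $(Z,Y)$, where $Z$ has a density, mean zero and variance one, and $Y\in\{-1,1\}$. Let $\tilde Y$ be the standardized label, and assume $\rho=E\tilde YZ\ne0$. The samples are independent copies of $(x,Y)$, where

$$x=\Sigma^{1/2}\xi,\qquad \xi=Z\theta+\xi'.\tag{3}$$

Here $\theta$ is any unit vector, $\Sigma\ne0$ is any positive semidefinite matrix, and $\xi'$ is standard Gaussian in $\theta^\perp$, independent of $(Z,Y)$.

Define $\varphi(w)\in[0,\pi/2]$ by $\cos\varphi(w)=|\mathrm{corr}(w\cdot x,Z)|$. Up to scale, the test score $w\cdot x$ is $F_\varphi=Z\cos\varphi+H\sin\varphi$, with $H$ an independent standard Gaussian. The angle therefore determines $\mathrm{err}(w)$, the smallest test error among the rules $\mathrm{sign}(\pm w\cdot x+b)$.

For $0<\varphi<\pi/2$, let $M(\varphi)=E\,\mathrm{Var}(Z\mid F_\varphi,Y)$ and put

$$\sigma_0^2=\frac1{\rho^2}-1,\qquad \frac1{\sigma(\varphi)^2}=\frac1{M(\varphi)}-\frac1{\sin^2\varphi},\qquad \tan\Phi(\varphi)=\frac{\sigma_0}{\sigma(\varphi)}\tan\varphi.\tag{4}$$

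Set $\Phi(0)=0$ and $\Phi(\pi/2)=\pi/2$.

## 2 SVM versus LS-SVM for an arbitrary covariance

This section proves our main result, Theorem 2.1. We show that a monotone classifier is no better than ridge regression on $Z$ with noise variance $\sigma(\varphi)^2$, while LS-SVM behaves as ridge regression with noise variance $\sigma_0^2$. The first lemma explains the noise level.

**Lemma 2.1** *We have $0<\sigma(\varphi)\le\sigma_0$, and $\Phi$ is continuous on $[0,\pi/2]$. If $U$ is a function of $(F_\varphi,Y)$ and $U-\beta Z$ is orthogonal to $Z$ and $H$, then $E(U-\beta Z)^2\ge\beta^2\sigma(\varphi)^2$.*

**Proof** Since $Z$ has a density, $M(\varphi)>0$. Let $\beta\neq0$ and $v=E(U/\beta-Z)^2$. The estimates $U/\beta$ and $F_\varphi\cos\varphi$ of $Z$ have orthogonal errors, with second moments $v$ and $\sin^2\varphi$. Their best convex combination gives $1/M(\varphi)\ge1/v+1/\sin^2\varphi$. This is the claimed inequality, and $U=\tilde Y/\rho$ gives $\sigma(\varphi)\le\sigma_0$.

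The law of $(F_\varphi,H,Y)$ is continuous in total variation on $[0,\pi/2)$. By truncating $H$, we see that $E\,\mathrm{Var}(H\mid F_\varphi,Y)$ is continuous there. It equals $M(\varphi)\cot^2\varphi$ for $\varphi>0$, and equals 1 at zero. Hence $\tan^2\Phi=\sigma_0^2(\sin^2\varphi/M-1)/\cos^2\varphi$ is continuous and tends to zero at zero. Continuity at $\pi/2$ follows from $\Phi(\varphi)\ge\varphi$. □

Next we put Gordon's inequality in a convenient form.

**Lemma 2.2** *Let $u_i$, $\alpha_j$ and $\psi_{ij}$ depend continuously on indices in compact sets, with $\|u_i\|\le2$ and $\|\alpha_j\|\le A\le2$. Let the matrix $G$ and the vectors $g,h$ be independent and standard Gaussian. In any dimensions, except with probability $e^{-\Omega(\sqrt n)}$,*

$$\min_i\max_j\,[\alpha_j^TGu_i+\psi_{ij}]\ge\min_i\max_j\,[\|u_i\|\,h\cdot\alpha_j+A\,g\cdot u_i+\psi_{ij}]-n^{1/4}.$$

**Proof** Add $A\|u_i\|\gamma$ on the left, with $\gamma$ an independent standard Gaussian. The covariance of the left process minus that of the right one becomes

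$$(A^2-\alpha_j\cdot\alpha_{j'})(\|u_i\|\|u_{i'}\|-u_i\cdot u_{i'}).$$

This is nonnegative, and vanishes for $i=i'$. Under these conditions, Gordon's theorem [9] says that the left min-max stochastically dominates the right one, for any offsets $\psi_{ij}$. Removing the added term changes the expectation by $O(1)$. Both sides are $O(1)$-Lipschitz in the Gaussian variables, so Gaussian concentration finishes the proof. □

We now set up the sample. Let $z,y\in\mathbb R^n$ collect the values of $Z,Y$. The matrix with rows $\xi_i$ is $\Xi=z\theta^T+G(I-\theta\theta^T)$, with $G$ standard Gaussian. Write $u_\perp=u-(\theta\cdot u)\theta$.

Let $e$ be the unit vector along the centered labels. Let $\mathcal W\subset\mathbb R^n$ consist of the vectors that sum to zero in each class, and let $P$ project onto $\mathcal W$. Put

$$g_0=G^Te,\qquad\bar\xi=\Xi^Te=\zeta\theta+g_0,\qquad\zeta=z\cdot e-\theta\cdot g_0.$$

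Given $z$ and $y$, the matrix $PG$ is independent of $g_0$. Adjoin independent standard Gaussian vectors $g\in\mathbb R^d$ and $h\in\mathbb R^n$.

In the next two proofs we discard events of total probability $o(1)$, uniformly in $d,\Sigma,\theta$. None of them depends on the choice of $w$. The remaining outcomes are called *typical*. To begin with, we require that $|\theta\cdot g_0|,|\theta\cdot g|\le\log n$, that $\|G\theta\|\le2\sqrt n$, and that the empirical law of $(z_i,h_i,y_i)$ is $o(1)$-close to the law of $(Z,H,Y)$ in quadratic Wasserstein distance. In particular, $\zeta/\sqrt n\to\rho$.

The coefficient vector in (2) has the form $a'e+\alpha'$ with $\alpha'\in\mathcal W$. Changing the sign of $w$ if necessary, assume $a'\ge0$. Call $w$ *regular* if $a'\le n^5\|\alpha'\|$. For regular $w$, normalizing $\Sigma^{1/2}w$ and $\alpha'$ gives

$$\hat u=c\Sigma(a\bar\xi+\Xi^T\hat\alpha),\qquad\|\hat u\|=\|\hat\alpha\|=1,\qquad c>0,\quad0\le a\le n^5.\tag{5}$$

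Let $v=\Xi\hat u$. Summing (2) over pairs in each class gives $\hat\alpha\cdot v\le0$. For LS-SVM we also have $Pv=-\lambda\hat\alpha$, where $\lambda=Cc$.

**Lemma 2.3** *Fix $\varphi_0>0$. For a typical outcome and every regular $w$ with $\varphi(w)\ge\varphi_0$, there are $u\in\mathbb R^d$, $\alpha\in\mathcal W$ and numbers $s,A,k,t,\beta$ with the following properties, where $m=\theta\cdot u$, $f=mz+sh$ and $B=c\Sigma(I+kc\Sigma)^{-1}$.*

*(a) $|m|=\cos\varphi(w)+o(1)$, $s=\sin\varphi(w)+o(1)$ and $A=1+o(1)$. Also $n^{1/4}\le k=O(\sqrt n)$ and $0\le t=O(\sqrt n)$.*

*(b) $\|u_\perp\|\le s$, with equality if $k>n^{1/4}$. Also $\|\alpha\|\le A$, with equality if $t>0$.*

*(c) $u=B(\beta\theta+ag_0+Ag)+o(1)$, where $\beta=a\zeta+z\cdot\alpha+km+O(n^{1/3})$.*

*(d) $ks=-h\cdot\alpha+O(n^{1/3})$ and $t=\mathrm{tr}\,B+O(n^{1/3})$.*

*(e) $(\alpha_i-\alpha_j)(f_i-f_j)\le-t(\alpha_i-\alpha_j)^2$ whenever $y_i=y_j$. For LS-SVM, moreover, $\lambda=O(\sqrt n)$ and $(\lambda+t)\alpha=-Pf+o(1)$.*

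**Proof** *Step 1: a grid whose size does not depend on $d$.* Let $T=c\Sigma(I+c\Sigma)^{-1}$, and let $\Pi_j$ project onto the top $j$ eigenvectors of $\Sigma$. Then $T$ is a combination of the $\Pi_j$ with nonnegative weights of sum at most one.

Each entry of $G\Pi_jG^T-jI$ is a sum of $j$ independent centered variables of variance at most 2. By the Dubins–Savage inequality [7], such sums exceed $2rj+r'$ for some $j$ with probability at most $1/(1+rr')$. Hence, typically, $\|G\Pi_jG^T-jI\|\le n^{-7}j+n^{13}$ for all $j$. Since $\|\Xi-G\|=O(\sqrt n)$, we get for all $c$

$$\|\Xi T\Xi^T-(\mathrm{tr}\,T)I\|\le n^{-6}\,\mathrm{tr}\,T+n^{14}.$$

By (5), $\hat u=T(a\bar\xi+\Xi^T\hat\alpha+\hat u)$, so

$$0\ge\hat\alpha\cdot v=\hat\alpha^T\Xi T\Xi^T(ae+\hat\alpha)+\hat\alpha^T\Xi T\hat u.$$

As $\hat\alpha\perp e$, the last two displays force $\mathrm{tr}\,T\le n^{20}$.

Let $\eta$ be a sufficiently small negative power of $n$. Let $T_0\preceq T_1\preceq\cdots$ be the matrices $T$ whose traces are multiples of $\eta$, followed by the limit at $c=\infty$. Only $n^{O(1)}$ of them are needed. If $T_j\preceq T\preceq T_{j+1}$, then

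$$\|(T^{1/2}-T_j^{1/2})x\|^2\le x^T(T_{j+1}-T_j)x.$$

For a standard Gaussian $x$, the right side is at most $n\eta$ except with probability $e^{-\Omega(n)}$. Thus, typically, the products of $T^{1/2}$ with $\Xi^T,\theta,g_0,g$ have norm $n^{O(1)}$, and rounding $T$ to $T_j$ changes them by $O(n\sqrt\eta)$. Scalars will be rounded to multiples of $\eta$.

Note that $B=T(I+(k-1)T)^{-1}$ and $\|B\|\le1/k$. Put $q=B(\beta\theta+ag_0)$ and $N=(a^2+A^2)^{1/2}$. Typically, for all $\mathrm{tr}\,T\le n^{20}$, $1\le k\le n$, $|\beta|,a\le n^6$ and $A\le2$,

$$\begin{aligned}\|q+ABg\|&=(\beta^2\|B\theta\|^2+N^2\|B\|_F^2)^{1/2}+O(Nk^{-1}\log n)+o(1),\\ \theta\cdot(q+ABg)&=\beta\,\theta^TB\theta+O(Nk^{-1}\log n)+o(1),\end{aligned}\tag{6}$$

$$\begin{aligned}\|q+ABg\|&=(\|q\|^2+A^2\|B\|_F^2)^{1/2}+O(k^{-1}\log n)+o(1),\\ |g\cdot q|+|g^TBg-\mathrm{tr}\,B|&\le(\|q\|+\|B\|_F+1)\log^2n.\end{aligned}\tag{7}$$

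Indeed, at a grid point each estimate fails with probability $e^{-\Omega(\log^2n)}$. This follows from Gaussian concentration and the tail bound for Gaussian quadratic forms, applied in (7) conditionally on $g_0$. Rounding extends the estimates to all parameter values.

*Step 2: a short list of saddle problems.* For $p\in\mathbb R^d$, write $u=T^{1/2}p$ and $m=\theta\cdot u$. The vector $\hat p=T^{1/2}(a\bar\xi+\Xi^T\hat\alpha+\hat u)$ corresponds to $\hat u$ and has norm $n^{O(1)}$. It satisfies $(I-T)\hat p=T^{1/2}(a\bar\xi+\Xi^T\hat\alpha)$, so it minimizes

$$\tfrac12p^T(I-T)p-a\bar\xi\cdot u-\hat\alpha^T\Xi u.$$

Now round $T$ and $a$. Restrict $p$ by $|m|\le2$, $\|u_\perp\|\le2$ and $\|p\|\le p_{\max}$, where $p_{\max}$ is a large power of $n$ chosen before $\eta$. Let

$$Q(p)=\tfrac12p^T(I-T)p-a\bar\xi\cdot u+\tfrac12n^{1/4}\|u\|^2.$$

Then $\hat p$ minimizes $Q(p)-\hat\alpha^T\Xi u$ up to $O(n^{1/4})$. The minimizer $p^\circ$ of $Q$ alone is determined by $z,y,g_0$ and the grid values. Hence, typically, $\|P\Xi u^\circ\|=O(\sqrt n)$ for all grid values. Comparing $\hat p$ with $p^\circ$ gives

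$$0\le-\hat\alpha\cdot v=O(\sqrt n).\tag{8}$$

We next choose a convex function $L$ on $\mathcal W$. For LS-SVM, (8) says that $\lambda=O(\sqrt n)$. We take $L(\alpha)=\lambda\|\alpha\|^2/2$, with $\lambda$ rounded.

For other $w$, work in each class separately. Let $\omega(j)$ be the sum of the $j$ largest entries of $\hat\alpha$ in the class. This sequence is concave and lies in $[0,\sqrt n]$. Round it up to $\bar\omega(j)\in\{\eta(1+n^{-1/4})^l:l=0,1,\dots\}$. There are $O(n^{1/4}\log n)$ levels and each superlevel set is an interval, so there are $\exp(O(n^{1/4}\log^2n))$ possible $\bar\omega$.

Let $L(\alpha)=0$ if $\sum_{i\in I}\alpha_i\le\bar\omega(|I|)$ for every subset $I$ of either class, and let $L(\alpha)=\infty$ otherwise. By (2), we can order a class so that $v_i$ increases and $\hat\alpha_i$ decreases. If $L(\alpha)=0$, summation by parts within that class gives

$$-\sum_i\alpha_iv_i=\sum_j(v_{j+1}-v_j)\sum_{i\le j}\alpha_i\le-(1+n^{-1/4})\sum_i\hat\alpha_iv_i+o(1).$$

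Put $\mathcal L(p,\alpha)=Q(p)-\alpha^T\Xi u-L(\alpha)$. For either choice of $L$, using (8), we obtain

$$\mathcal L(\hat p,\alpha)\le\mathcal L(p,\hat\alpha)+O(n^{1/4})\tag{9}$$

for all admissible $p$ and all $\|\alpha\|\le2$. From now on $\alpha$ ranges over the domain of $L$.

*Step 3: Gaussian comparison.* For $\|u_\perp\|\le s\le2$ and $\|\alpha\|\le A\le2$, define

$$\mathcal K(p,s;\alpha,A)=Q(p)-L(\alpha)-(mz+sh)\cdot\alpha-A\,g\cdot u_\perp.$$

For grid values $m_0,s_0$, let $\mathcal C$ be the set of $p$ for which $m$ and $\|u_\perp\|$ are within $1/n$ of $m_0$ and $s_0$. Condition on $z,y,g_0$, and note that $\alpha^T\Xi u=m\,z\cdot\alpha+\alpha^TGu_\perp$. Apply Lemma 2.2 twice, exchanging the roles of $u_\perp$ and $\alpha$ the second time. For grid values $A',s'\le2$, this gives

$$\begin{aligned}\min_{p\in\mathcal C}\max_{\|\alpha\|\le A'}\mathcal L&\ge\min_{p\in\mathcal C}\max_{\|\alpha\|\le A'}\mathcal K(p,\|u_\perp\|;\alpha,A')-n^{1/4},\\ \max_{\|\alpha\|=1}\min_{\|u_\perp\|\le s'}\mathcal L&\le\max_{\|\alpha\|=1}\min_{\|u_\perp\|\le s'}\mathcal K(p,s';\alpha,1)+n^{1/4}.\end{aligned}\tag{10}$$

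There are $\exp(o(\sqrt n))$ choices of $L$ and of grid values, so typically (10) holds for all of them.

Choose $m_0,s_0$ so that $\hat p\in\mathcal C$. The function

$$\mathcal K+n^{1/3}\big(|m-m_0|+|s-s_0|-|A-1|\big)$$

is convex in $(p,s)$ and concave in $(\alpha,A)$ on compact convex sets. Let $(p,s;\alpha,A)$ be a saddle point. Use (9) and (10), with $A',s'$ obtained by rounding $A,s$ up. We obtain $p_1\in\mathcal C$ and a unit vector $\alpha_1$ such that

$$\mathcal K(p_1,\|u_{1\perp}\|;\alpha,A)\le\mathcal K(p,s;\alpha_1,1)+O(n^{1/4}).$$

The saddle inequalities, tested at $(p_1,\|u_{1\perp}\|)$ and $(\alpha_1,1)$, now give

$$|m-m_0|+|s-s_0|+|A-1|=O(n^{-1/12}).$$

In particular, $s$ is bounded away from zero, and the bounds $|m|,s,A\le2$ are inactive.

*Step 4: optimality conditions.* Write the multipliers of $\|u_\perp\|\le s$ and $\|\alpha\|\le A$ as $(k-n^{1/4})s$ and $tA$. Complementary slackness is (b). Stationarity in $s$ gives the first part of (d), and hence $k=O(\sqrt n)$. Stationarity in $p$ gives

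$$\big((1+\nu)I+(k-1)T\big)p=T^{1/2}(\beta\theta+ag_0+Ag),$$

with $\beta$ as in (c), where $\nu\ge0$ comes from the bound on $\|p\|$. This equation implies $\|p\|<p_{\max}$, so $\nu=0$ and $u=q+ABg$.

By (7), both $\|q\|$ and $\|B\|_F$ are $O(1)$, and so $g\cdot u_\perp=A\,\mathrm{tr}\,B+O(\log^2n)$. Stationarity in $A$ reads $tA=g\cdot u_\perp+O(n^{1/3})$, which completes (d).

Finally, $\alpha$ minimizes $L(\alpha'')+(f+t\alpha)\cdot\alpha''$ over $\alpha''$. Comparison with $\alpha''=0$ gives $t=O(\sqrt n)$. Comparison with a transposition of $\alpha$ within a class gives the inequality in (e). For quadratic $L$ we get $(\lambda+t)\alpha=-Pf$. Undoing the rounding adds $o(1)$ to these identities. □

The next lemma turns these equations into a formula for the angle. For $\kappa>0$, let

$$S=S_\kappa=\Sigma(\Sigma+\kappa I)^{-1},\qquad\tau=\mathrm{tr}\,S^2/n,$$

$$\mu_1=\theta^TS\theta,\qquad\mu_2=\|S\theta\|^2,\qquad\mu_0=\|(I-S)\theta\|^2.$$

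**Lemma 2.4** *Consider a sequence of typical outcomes, with arbitrary $d,\Sigma,\theta$, and monotone vectors with $\varphi(w)\to\varphi\in(0,\pi/2)$. Along a subsequence there are $\kappa>0$ with $\mathrm{tr}\,S\le n+o(n)$, such that the following hold along any further subsequence.*

*(i) If $\mu_2+\tau=O(n^{-2/3})$, then $\cos\varphi\le|\theta\cdot S\bar\xi|/\|S\bar\xi\|+o(1)$.*

*(ii) If $n^{-2/3}=O(\mu_2+\tau)$, then for some bounded sequence $\bar\beta$,*

$$\cos^2\varphi\le\frac{\bar\beta^2\mu_1^2}{\bar\beta^2\mu_2+\tau}+o(1),\qquad\bar\beta^2(\mu_0+\sigma(\varphi)^2)\le1-\tau+o(1).\tag{11}$$

*For $w=w_C$ we may also allow $\varphi=\pi/2$. Then $\mathrm{tr}\,S+C/\kappa=n+o(n)$, and the inequalities in (i) and (ii) are equalities, with $\sigma_0$ in place of $\sigma(\varphi)$.*

**Proof** *Vectors that are not regular.* Typically,

$$\|\Sigma\Xi^T\|\le n\|\Sigma\|_F,\qquad\|\Xi\Sigma\Xi^T\|\le n^2\,\mathrm{tr}\,\Sigma,\qquad\|P\Xi\Sigma\bar\xi\|\ge\|\Sigma\bar\xi\|\ge\|\Sigma\|_F/n.$$

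The first two bounds are Markov's inequality. The third follows by conditioning on $z,y,g_0$, since $\rho^2<1$. For the last, $E(\|\Sigma\bar\xi\|^2\mid z,y)\ge\|\Sigma\|_F^2$ when $|z\cdot e|\ge1$, and a nonnegative Gaussian quadratic polynomial is below $r$ times its mean with probability $O(\sqrt r)$ [4].

If $a'>n^5\|\alpha'\|$, it follows that $\Sigma^{1/2}w$ is asymptotically parallel to $\Sigma\bar\xi$. Then (i) holds with equality for $\kappa=n\,\mathrm{tr}\,\Sigma$. For LS-SVM, the identity $(C+P\Xi\Sigma\Xi^T)\alpha'=-a'P\Xi\Sigma\bar\xi$ gives $\|\Sigma\|_F\le n^{-2}(C+\mathrm{tr}\,\Sigma)$. So $\kappa=(C+\mathrm{tr}\,\Sigma)/n$ has all the required properties.

*Regular vectors.* Apply Lemma 2.3 and set $\kappa=1/(kc)$, so that $S=kB$. By (d), $\mathrm{tr}\,S=kt+o(n)$. Pass to a subsequence along which the bounded scalars below converge, and along which the empirical law of $(z_i,h_i,y_i,\sqrt n\alpha_i)$ converges weakly to that of $(Z,H,Y,R_0)$. The empirical means of $\sqrt n\alpha_iz_i$ and $\sqrt n\alpha_ih_i$ converge to $ER_0Z$ and $ER_0H$ by uniform integrability.

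Let $F=mZ+sH$, with the limiting $m,s$. By (e), the support of $(F,R_0)$ in each class is a decreasing set. Since $F$ has no atoms, $R_0$ is a function of $(F,Y)$.

If $t/\sqrt n\to\bar t>0$, then (e) also makes this function $1/\bar t$-Lipschitz in $F$. Gaussian integration by parts gives $-ER_0H\le s/\bar t$, so (d) yields $kt\le n+o(n)$. If $\bar t=0$, then $kt=o(n)$. In both cases $\mathrm{tr}\,S\le n+o(n)$.

For LS-SVM, parts (a), (b) and (e) give $\lambda+t\asymp\sqrt n$. Then (d) gives $k(\lambda+t)=n+o(n)$, which is the stated equation for $\kappa$. Also $\|u\|\to1$ by (b). If $t=0$, then $\|B\|_F^2\le\mathrm{tr}\,B/k\to0$, so $Bg\to0$ by (6). Thus for LS-SVM we may always take $A=\|\alpha\|\asymp1$ in (c).

In all cases $\|u\|\le1+o(1)$, the norm $\|u\|$ is bounded away from zero, and $\beta=a\zeta+O(\sqrt n)$.

*Case (i).* By (6), $\|u\|=O(Nn^{1/6}/k)+o(1)$. As $k\ge n^{1/4}$, this forces $a\to\infty$. Using (6) twice more,

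$$\|u-aB\bar\xi\|=O(\sqrt n\|B\theta\|+\|B\|_F)+o(1)=O(\|B\bar\xi\|)+o(1).$$

Hence $u=aB\bar\xi+o(1)$. This proves (i), with equality when $\|u\|\to1$.

*Case (ii).* We first check that the error $Nk^{-1}\log n$ in (6) tends to zero. This is clear if $N\le n^{1/8}$. Otherwise $|\beta|\asymp N\sqrt n$, so the main term in the first line of (6) is at least of order $Nn^{1/6}/k$. As $\|u\|$ is bounded, $N/k=O(n^{-1/6})$.

With $\bar\beta=\beta/(N\sqrt n)$ and $\bar k=k/(N\sqrt n)$, equation (6) becomes

$$m=\bar\beta\mu_1/\bar k+o(1),\qquad\|u\|^2=(\bar\beta^2\mu_2+\tau)/\bar k^2+o(1).$$

This gives the first part of (11). Now let all scalars denote their limits. Then $\bar km=\bar\beta\mu_1$. Also $\bar k^2=\bar\beta^2\mu_2+\tau$: if $\bar k>0$ then $\|u\|\to1$ by (b), and otherwise both sides vanish.

Let $R=(a/N)\tilde Y+(1/N)R_0$, again with limiting coefficients. Then $ER^2\le1$, and (c) and (d) give

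$$ERZ=\bar\beta-\bar km,\qquad ERH=-\bar ks.$$

Thus $U=R+\bar kF$ is a function of $(F,Y)$, and $U-\bar\beta Z$ is orthogonal to $Z$ and $H$. Therefore

$$ER^2=E(\bar\beta Z-\bar kF)^2+E(U-\bar\beta Z)^2=\bar\beta^2\mu_0+\tau+E(U-\bar\beta Z)^2.$$

Lemma 2.1 gives the second part of (11).

For LS-SVM, (e) shows that $ER^2=1$ and that $R=(a/N)\tilde Y-\bar k(F-E[F\mid Y])$. So $U$ is a centered function of $Y$, and $EUZ=\bar\beta$ gives $U=\bar\beta\tilde Y/\rho$. Hence $E(U-\bar\beta Z)^2=\bar\beta^2\sigma_0^2$. □

We can now match every SVM with an LS-SVM that has the same $\kappa$.

**Theorem 2.1** *Fix the law of $(Z,Y)$ and $\epsilon>0$. There is $n_0$ such that for all $n\ge n_0$ and all $d,\Sigma,\theta$, with probability at least $1-\epsilon$,*

$$\inf_{C>0}\varphi(w_C)\le\Phi(\varphi(w))+\epsilon\qquad\text{for every monotone }w.$$

**Proof** First restrict to $\varphi(w)\ge\varphi_0$, with $\varphi_0>0$ fixed. If the claim fails, there is a sequence of typical outcomes and violating vectors with $\varphi(w)\to\varphi$. Since $\Phi(\varphi)\ge\varphi$, we have $\varphi<\pi/2$. Apply Lemma 2.4, and pass to a subsequence along which one of its cases holds and all bounded quantities converge.

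In case (i), $\tau\to0$. In case (ii), the first part of (11) shows that $\mu_2/\mu_1^2$ and $\tau/\mu_1^2$ have finite limits $q_1\ge1$ and $q_2$, with $q_2=0$ if $\bar\beta\to0$. If $\tau\to1$, the second part would give $\bar\beta\to0$ and hence $\tau\to0$, a contradiction. So $\lim\tau<1$ in both cases. In case (ii), the limits satisfy

$$\tan^2\varphi\ge q_1-1+q_2\,\frac{\mu_0+\sigma(\varphi)^2}{1-\tau}.\tag{12}$$

Choose $C=\kappa\max(n-\mathrm{tr}\,S_\kappa,1)$, and let $\varphi(w_C)\to\varphi'$. By the assumed violation, $\varphi'>0$. Lemma 2.4 gives a parameter $\kappa'$ for $w_C$. The decreasing function $\psi(r)=(\mathrm{tr}\,S_r+C/r)/n$ tends to 1 at both $\kappa$ and $\kappa'$. For fixed $r$ near 1, the identity $S_{\kappa/r}=rS(I+(r-1)S)^{-1}$ gives

$$\psi(\kappa/r)=1+(r-1)(1-\tau)+O((r-1)^2)+o(1).$$

Since $\lim\tau<1$, we conclude that $\kappa'/\kappa\to1$. The commuting matrices $S_{\kappa'}$ and $S_\kappa$ therefore agree up to factors $1+o(1)$ in every eigenvalue.

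In case (i), this gives $\varphi'\le\varphi$. In case (ii), the equalities in Lemma 2.4, together with (12) and $\sigma(\varphi)\le\sigma_0$, give

$$\tan^2\varphi'=q_1-1+q_2\,\frac{\mu_0+\sigma_0^2}{1-\tau}\le\frac{\sigma_0^2}{\sigma(\varphi)^2}\tan^2\varphi.$$

Thus $\varphi'\le\Phi(\varphi)$ in both cases, a contradiction.

It remains to treat small angles. Choose $\varphi_0>0$ with $\Phi(\varphi_0)\le\epsilon/2$, and suppose $\varphi(w)<\varphi_0$. Let $\mathcal A$ be the convex hull of the within-class permutations of $\alpha'$. For $0\le r\le1$, let $w(r)$ be the point of least norm in

$$\Big\{\sum_i(a'e+r\alpha)_i\,x_i:\ \alpha\in\mathcal A\Big\}.$$

By (2) and the rearrangement inequality, $w(1)=w$. The sets increase with $r$ because $0\in\mathcal A$, so $w(r)\ne0$. The path is continuous, and comparison with transpositions shows that each $w(r)$ is monotone.

The direction of $w(0)$ is the limiting direction of $w_C$. Hence either $\inf_C\varphi(w_C)\le\varphi_0$, or some $w(r)$ has angle exactly $\varphi_0$. In the latter case, apply the first part to $w(r)$ with tolerance $\epsilon/2$. □

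## 3 SVM versus LS-SVM for the standard Gaussian models

We now evaluate $\Phi$. The first model is that of linear discriminant analysis. Here Theorem 2.1 extends the finding of [13] to all dimensions and spectra, and to losses chosen from the data.

**Theorem 3.1** *Let the two classes be Gaussian with a common nonsingular covariance, fixed positive priors, and a fixed nonzero Mahalanobis distance between their means. Then $\inf_C\mathrm{err}(w_C)\le\inf_{w\text{ monotone}}\mathrm{err}(w)+o(1)$ in probability, uniformly in the dimension, the covariance and the means.*

**Proof** Translating the data does not change (2). After centering and whitening by the total covariance, the data have the form (3), with $Z$ Gaussian in each class. Then $E[Z\mid F_\varphi,Y]$ is affine in $(F_\varphi,Y)$, which gives $1/M=1/\sin^2\varphi+1/\sigma_0^2$. So $\Phi(\varphi)=\varphi$. The error is a continuous increasing function of the angle. □

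In the second model, $(x,Z)$ is centered and jointly Gaussian, and $Y=\mathrm{sign}\,Z$. Appending a zero coordinate to $x$ puts it in the form (3). It covers labels given by any hyperplane through the origin, with or without Gaussian noise in the score. Here $\mathrm{err}(w)=\varphi(w)/\pi$, attained at $b=0$.

**Theorem 3.2** *In this model, with probability tending to one uniformly over all dimensions, covariances and targets,*

$$\inf_{C>0}\mathrm{err}(w_C)\le\mathrm{err}(w)+0.037\qquad\text{for every monotone }w.$$

**Proof** Let $\Psi$ be the standard normal distribution function. We have $\sigma_0^2=\pi/2-1$. Given $F_\varphi$, the variable $Z$ is Gaussian with variance $\sin^2\varphi$. The formula for a truncated Gaussian mean gives $M=(1-J)\sin^2\varphi$, where

$$J=E\,\frac{\Psi'(W)^2}{\Psi(W)\Psi(-W)},\qquad W\sim N(0,\cot^2\varphi).$$

Hence

$$\tan^2\Phi=\frac{(\pi/2-1)J}{(1-J)\cos^2\varphi}.\tag{13}$$

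Pólya's inequality $4\Psi(r)\Psi(-r)\ge e^{-2r^2/\pi}$ [16] gives $J\le(2/\pi)(1+c_0\cot^2\varphi)^{-1/2}$, with $c_0=2-4/\pi$. Writing $x=\tan\varphi$, we obtain

$$\tan^2\Phi\le\Gamma(x)=\frac{(\pi/2-1)\,x(1+x^2)}{(\pi/2)\sqrt{x^2+c_0}-x}.\tag{14}$$

Suppose $x\ge1/2$, and put $r=x^{-2}\le4$. Concavity gives $(\pi/2)\sqrt{1+c_0r}\ge\pi/2+0.383r$, so $\Gamma(x)\le1.5x^2$. Thus

$$\tan(\Phi-\varphi)\le\frac{(\sqrt{1.5}-1)x}{1+\sqrt{1.5}\,x^2}<0.102.$$

Suppose $x\le1/2$. By Cauchy–Schwarz, the denominator in (14) is at least $1.32-0.746x$. With $t=0.1167$, expansion gives

$$\begin{aligned}&(x+t)^2(1.32-0.746x)-0.571x(1+x^2)(1-tx)^2\\&\qquad\ge0.0179-0.274x+1.279x^2-1.33x^3\\&\qquad\ge(x-0.135)^2(0.919-1.33x)\ge0.\end{aligned}$$

So $\tan\Phi\le(x+t)/(1-tx)$. In both cases $\Phi-\varphi\le\arctan0.1167<0.037\pi$, and Theorem 2.1 applies. □

Finally, we show that $\Phi$ is the exact worst case in this model. The score-based choice of coefficients follows the optimal losses of [3, 18].

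**Theorem 3.3** *Let $\varphi\in(0,\pi/2)$ and $0<\epsilon<\varphi$. In the same model there is a sequence of covariances such that, with probability tending to one, some monotone $w$ has $|\varphi(w)-\varphi|\le\epsilon$, while $\varphi(w_C)\ge\Phi(\varphi)-\epsilon$ for every $C>0$. In particular, Theorem 3.2 fails with 0.034 in place of 0.037.*

**Proof** Let $m=\cos\varphi$, $s=\sin\varphi$, $F=F_\varphi$ and $\omega=s^2/\sigma(\varphi)^2$. Put $\delta=\omega/(m^2+\omega)$, so that $\tan^2\Phi=\sigma_0^2\delta/(1-\delta)$. Take $\delta'\in(\delta,1)$ close to $\delta$, and let

$$d=\lceil\delta'n\rceil,\qquad\Sigma=I-(1-1/n)\theta\theta^T.$$

*The coefficients.* Given $Y=y$, the density of $F$ is $2\Psi'(f)\Psi(yfm/s)$. Let $D=D(F,Y)$ be its logarithmic derivative. Since $-1<(\log\Psi)''<0$, we have $-1/s^2<\partial_fD<-1$. Integration by parts gives $E[H\mid F,Y]=-sD$ and $E[DF]=-1$. Hence $M=(s^2/m^2)(1-s^2ED^2)$.

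Let $R_1=F+(1+\omega)D$. These identities and $s^2/M=1+\omega$ give

$$ER_1=ER_1Z=0,\qquad ER_1H=-\omega/s,\qquad ER_1^2=\omega(m^2+\omega)/s^2.$$

Let $R$ be $R_1$ normalized to variance one, so that $ERH=-\sqrt\delta$, and let $V=F+s\sqrt\delta R$. Then $ERV=0$. In each class $R$ is strictly decreasing in $F$, while $V$ is strictly increasing, because

$$\partial_fV=\frac{(1+\omega)(1+s^2\partial_fD)}{m^2+\omega}>0.$$

Their within-class covariance is therefore negative, and $ERV=0$ forces $ERY\ne0$.

Draw $r_i$ independently from the law of $R$ given $Y=y_i$, and center the vector $r$. Let $\mathcal P$ be the convex hull of the within-class permutations of $r/\sqrt n$. Let $w$ be the point of least norm in $\{\sum_i\alpha_ix_i:\alpha\in\mathcal P\}$. It satisfies (2).

*The vector $w$ is nonzero.* Put $f=mz+sh$. By Lemma 2.2, with probability tending to one,

$$\min_{\alpha\in\mathcal P}\ \max_{\theta\cdot u=m,\ \|u_\perp\|\le s}\alpha^T\Xi u\ge\min_{\alpha\in\mathcal P}\big[f\cdot\alpha+s\sqrt{\delta'n}\,\|\alpha\|\big]-o(\sqrt n).$$

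We have $\sqrt n\|\alpha\|\ge\sum_i\alpha_iR(f_i,y_i)-o(\sqrt n)$ and $\|\alpha\|\ge|e\cdot\alpha|=|ERY|+o(1)$. So the bracket is at least

$$\sum_i\alpha_iV(f_i,y_i)+s(\sqrt{\delta'}-\sqrt\delta)\,|ERY|\sqrt n-o(\sqrt n).$$

By rearrangement, the sum is at least $\sqrt n\,ERV-o(\sqrt n)$. The minimum is thus positive. Since $\Sigma$ is nonsingular, $w\ne0$.

*The angle of $w$.* For a unit vector $(m',s')$ with $s'\ge0$, let $\chi(m',s')$ be the least expected product of $R$ and $m'Z+s'H$ over all couplings that preserve $Y$. The original coupling shows that $\chi(m',s')\le-s'\sqrt\delta$. Equality requires $m'Z+s'H$ to be comonotone with $F$ in each class, which forces $(m',s')=(m,s)$.

The unit vector $u$ along $\Sigma^{1/2}w$ satisfies $\min_{\alpha\in\mathcal P}\alpha^T\Xi u>0$. On the other hand, consider the unit vectors whose angle differs from $\varphi$ by at least $\epsilon$. For all of them, Lemma 2.2 bounds this minimum by

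$$\sqrt n\,\max\big[\chi(m',s')+s'\sqrt{\delta'}\big]+o(\sqrt n),$$

where the maximum is over the corresponding $(m',s')$. By compactness, this is negative when $\delta'$ is close to $\delta$. Hence $|\varphi(w)-\varphi|\le\epsilon$.

*The angle of LS-SVM.* We may assume $\|g_{0\perp}\|\asymp\sqrt n$. The limiting direction of $w_C$ as $C\to\infty$ then has angle $\pi/2-o(1)$. By continuity in $C$, it suffices to rule out a typical sequence with $\varphi(w_C)=\Phi(\varphi)-\epsilon$.

In Lemma 2.4, $S$ has eigenvalue $\mu_1=1/(1+n\kappa)$ on $\theta$ and $1/(1+\kappa)$ on $\theta^\perp$. If their ratio tends to zero, both cases of the lemma give angle $\pi/2$. Otherwise, along a subsequence, $\kappa=O(1/n)$ and $\tau\to\delta'$. The equalities in (11) then give

$$\tan^2\varphi(w_C)\ge\frac{\sigma_0^2\delta'}{1-\delta'}-o(1)>\tan^2\Phi(\varphi).$$

Both possibilities are contradictions.

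For the last assertion, Cauchy–Schwarz gives

$$J\ge\frac{(E\Psi'(W))^2}{E\Psi(W)\Psi(-W)}=\frac{\sin^2\varphi}{\arccos(\cos^2\varphi)}.$$

At $\varphi=0.13$ this is at least $0.0915$, and (13) gives $\Phi-\varphi>0.107>0.034\pi$. □

## 4 Numerical values and discussions

Table 1 evaluates the bound (14), rounded up. The entries are computed from the formula and are not experimental results.

Table 1: Large-sample guarantee for the tuned LS-SVM in the model of Theorem 3.2.

| Test error of any SVM (%) | 1 | 5 | 10 | 20 | 30 |
|---|---|---|---|---|---|
| Test error of LS-SVM is at most (%) | 3.8 | 8.7 | 13.0 | 21.2 | 30.3 |

Equation (4) identifies the reason for the similarity. An SVM can gain only to the extent that $Z$ is better predicted nonlinearly than linearly from its test score and the label. When the error is substantial, the score is nearly Gaussian within each class, and there is little to gain. When the error is small, $\Phi(\varphi)$ is of order $\sqrt\varphi$. The learning rates can then differ, in agreement with [2, 6], but both errors are already small.

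The best $C$ depends on the sample. Since $w_C\cdot x$ is a rational function of $C$ of degree at most $n$, the rules $\mathrm{sign}(\pm w_C\cdot x+b)$ have VC dimension $O(\log n)$. A hold-out set of size $o(n)$ therefore suffices to select a nearly best one.

## 5 Conclusions

We have shown that, in model (3), the accuracy of any SVM guarantees an explicit accuracy for the tuned LS-SVM, whatever the dimension and covariance. For Gaussian features labeled by a hyperplane through the origin, the worst-case gap over all convex losses lies between 3.4 and 3.7 percentage points. For Gaussian classes with a common covariance it is zero.

The comparison is one-sided, and the proof gives no explicit $n_0$. Sharpness is proved for the class of all monotone classifiers, so the worst case for the hinge loss alone may be smaller. Extending the result to non-Gaussian kernel features remains open.
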